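\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Quantum Samples for Robust Gaussian Estimation:\\ Optimal Error and Filtering without Whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study robust estimation of a $d$-dimensional Gaussian from \emph{quantum samples}. The algorithm receives independent copies of the state $\sqrt p$, where $p$ is any density within total variation distance $\e$ of the Gaussian and $\e$ is below a universal constant. With ordinary samples from $p$, statistical-query lower bounds indicate that efficient algorithms cannot estimate the mean with error $O(\e)$, and that they need nearly $d^2$ samples to estimate the covariance spectrally. We show that neither barrier applies to quantum samples.

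For identity covariance, we estimate the mean with the optimal error $O(\e)$ in time $\poly(d,1/\e)$, using $d/\e^{2+o(1)}+\poly(1/\e)$ copies. For an arbitrary unknown covariance, $n=O(d/\e^2)$ copies and $\tO(nd)$ time give the mean to Mahalanobis error $O(\e\sqrt{\log(1/\e)})$ and the covariance, in factored form, to relative spectral error $O(\e\log(1/\e))$. We also estimate an $s$-sparse mean (with identity covariance) to error $O(\e\sqrt{\log(1/\e)})$ from $O(s/\e^4)$ copies, and learn an arbitrary Gaussian to total variation error $O(\e)$ in time $\poly(d)\,2^{\poly(1/\e)}$. These guarantees require coherent samples and do not apply to a classical data set.
\end{abstract}

\section{Introduction}

This paper asks: \emph{do the computational barriers of high-dimensional robust statistics persist when samples arrive as quantum states?}

Our starting point is the quantum entropy (QUE) filter of Dong, Hopkins and Li \cite{DHL}, which despite its name is a classical algorithm. From $n=O(d/\e^2)$ samples of an isotropic Gaussian, an $\e$-fraction of them corrupted, it finds the mean to error $O(\e\sqrt{\log(1/\e)})$ in time $\tO(nd)$. That paper identifies two limitations of this guarantee, and cites evidence that both are inherent.

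\textbf{The error rate.} Exponential-time estimators achieve error $O(\e)$. For statistical-query (SQ) algorithms, even error $\e\log^{1/2-c}(1/\e)$ has complexity $d^{\log^{\Omega(c)}(1/\e)}$ \cite{DKS17}. \emph{From quantum samples we achieve error $O(\e)$ in time polynomial in $d$ and $1/\e$} (Theorem~\ref{thm:mean}).

\textbf{Whitening.} The guarantee needs isotropic inliers, and the experiments in \cite{DHL} whiten real data using a separate clean data set. To find a whitening transformation from corrupted data alone, efficient SQ algorithms need nearly $d^2$ samples, already for $\e$ of order $1/\log d$ \cite{DKS17}. \emph{From quantum samples we match the sample size, running time and error of the QUE filter for every Gaussian, in Mahalanobis norm and with no clean data} (Theorem~\ref{thm:white}).

The same ideas bypass the nearly quadratic SQ lower bound for sparse means (Theorem~\ref{thm:sparse}). They also give the optimal total variation error for a general Gaussian, in time that is a fixed polynomial in $d$ but exponential in $\poly(1/\e)$ (Theorem~\ref{thm:tv}).

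\textbf{Scope.} Our inliers are Gaussian and $\e$ is sufficiently small. The adversary chooses one corrupted state, of which we get independent copies. This oblivious adversary is the one in the SQ lower bounds, and it is weaker than the adaptive adversary of \cite{DHL}. A quantum sample is a stronger resource than an ordinary one, so our results do not contradict the lower bounds. The separations we obtain are from SQ algorithms, not from all classical algorithms.

\subsection{What is a quantum sample and why does it expose outliers?}

The quantum sample of a density $p$ is the unit vector $\sqrt p\in L^2(\R^d)$. This is the usual input of quantum learning theory \cite{BJ,AT}. Measuring it gives one point $x\sim p$. Other measurements are possible, and they help in three ways.

\emph{Clean data has a noiseless score.} The squared norm of a Gaussian point fluctuates by about $\sqrt d$, which hides moderate outliers. On a quantum sample we can instead measure the total Hermite degree. For the standard Gaussian the outcome is always zero.

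\emph{Deletions and insertions cannot cancel.} Deleting points from a tail lowers the variance, and inserting points raises it. The SQ-hard distributions balance these effects in many moments at once. After the degree has been measured, every corruption can only raise the variance.

\emph{The inverse covariance can be sampled.} The Fourier transform turns a quantum sample of $\cN(\mu,\Sigma)$ into a state whose measurement is $\cN(0,\Sigma^{-1})$.

\subsection{Degree scoring and two-sided scoring}

Our first algorithm centers the data at a rough estimate of the mean. On each copy it measures the degree $k$ and then the point $x$. It forms the average of $xx^\top-I$ with weights proportional to $2^k/k!$ for $k\ge1$, and ignores the copies with $k=0$. The expectation $\Gamma$ of this matrix is positive semidefinite, and the error of the rough estimate along any unit vector $u$ is $O(\e+\sqrt{u^\top\Gamma u})$.

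Hypercontractivity shows that at most $m=\exp(O(\sqrt{\log(1/\e)}))$ eigenvalues of $\Gamma$ exceed $\e^2$. Only $m$ dimensions therefore remain to be corrected. We handle them with a classical semidefinite program of size $m^{O(\sqrt{\log(1/\e)})}$. The two square roots multiply, so this size is $\poly(1/\e)$.

Our second algorithm keeps two weighted data sets, one of points and one of Fourier measurements, with covariances $A$ and $B$. Removing a little weight cannot shrink a covariance by much, so approximately $A\succeq\Sigma$ and $B\succeq\Sigma^{-1}$. If all eigenvalues of $AB$ are near $1$, both estimates must then be accurate. Otherwise we filter, using a high power of $AB-I$ where the QUE filter uses a matrix exponential. Each data set serves as the whitening transformation for the other, and no matrix is inverted.

\subsection{Related work}

\textbf{Robust estimation:} Efficient high-dimensional robust estimation began with \cite{DKK16,LRV}. If the adversary may only add points, error $O(\e)$ for the mean is achievable classically \cite{DKK18,DKPP23}. The lower bound of \cite{DKS17} concerns adversaries that also delete. That paper gives an SQ algorithm with $O_\e(d^{\sqrt{\log(1/\e)}})$ queries as well, and we use the same degree in Section~\ref{sec:sdp}. We need polynomial dependence on $1/\e$, which we get from a constraint in the style of spectral outlier removal \cite{DKS18,GSSV}. Li and Ye \cite{LY} extend QUE scoring to unknown covariance using about $d^2/\e^2$ samples.

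Our filter borrows several ingredients. The downweighting step is adapted from \cite{DHL}, and scores based on matrix powers come from \cite{DKKLT,DKPP22}. Scoring along a single random direction appears in \cite{DKPPpca}, and the trace inequality we use is from \cite{JLT}. Our matrix $\Gamma$ is analogous to the influence matrix that \cite{DKKTZ} estimate with membership queries.

\textbf{Quantum learning:} Quantum samples do not improve distribution-free sample complexity \cite{AdW}, but they make DNF learning under the uniform distribution \cite{BJ} and learning with errors \cite{GKZ} tractable. Those results are the closest to ours in spirit. Tomography of Gaussian states \cite{Mele} and agnostic tomography \cite{BBK} give guarantees in trace distance or fidelity. In our problem a fidelity guarantee by itself yields only error $O(\sqrt\e)$. With query access to uncorrupted data, polynomial speedups are known for means \cite{CHJ} and top eigenvectors \cite{CGW}.

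\section{Results and preliminaries}

Throughout, $\e$ is known and smaller than a universal constant, $L=\ln(1/\e)$, and $K=\lceil4L\rceil$. The notation $\tO$ hides factors polylogarithmic in $d/\e$. We write $\|\cdot\|$ for the Euclidean, spectral or $L^2$ norm. For a data set of size $n$ we write $\Av$ for $\frac1n\sum_i$ and $\Av_G$ for $\frac1n\sum_{i\in G}$. A \emph{state} is a positive operator of trace one on $L^2(\R^d)$.

\begin{definition}
Let $q$ be a Gaussian density. A state $\rho$ is an \emph{$\e$-corrupted quantum sample} of $q$ if
\begin{enumerate}
\item[(i)] measuring $x$ in $\rho$ gives a distribution $p$ with $d_{TV}(p,q)\le\e$, and
\item[(ii)] $\ip{\sqrt q,\rho\sqrt q}\ge1-2\e$.
\end{enumerate}
It is \emph{standard} if $\rho$ is the projector onto $\sqrt p$.
\end{definition}

In the standard case (i) implies (ii), because $\int\sqrt{pq}\ge\int\min(p,q)\ge1-\e$. Thus every corrupted density is allowed. The general definition also permits small phase errors, or mixing in an arbitrary state with weight $\e$.

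\subsection{Our results}

Each algorithm below receives independent copies of $\rho$ and succeeds with probability at least $0.9$. Running times refer to the model in Section~\ref{sec:model}.

\begin{theorem}[Optimal error]\label{thm:mean}
Let $\rho$ be an $\e$-corrupted quantum sample of $\cN(\mu,I)$. One can compute $\hat\mu$ with $\|\hat\mu-\mu\|=O(\e)$ using the following resources.
\begin{enumerate}
\item[(a)] If $\rho$ is promised to be standard: $d/\e^{2+o(1)}+\poly(1/\e)$ copies and time $\tO(d^2)/\e^{2+o(1)}+\tO(d)\poly(1/\e)$. Here the $o(1)$ term is $O(1/\sqrt L)$.
\item[(b)] In general: $O(d/\e^3)+\e^{-O(\sqrt L)}$ copies and time $\tO(d^2/\e^4)+\tO(d)\,\e^{-O(\sqrt L)}$.
\end{enumerate}
\end{theorem}

The error is optimal, since the clean quantum sample of $\cN(0,I)$ is a valid input for both $\mu=0$ and $\mu=\e e_1$.

\begin{theorem}[No whitening]\label{thm:white}
Let $\rho$ be an $\e$-corrupted quantum sample of $\cN(\mu,\Sigma)$, with $\Sigma\succ0$ unknown. From $n=O(d/\e^2)$ copies, in time $\tO(nd)$, one can compute $\hat\mu$ and matrices $A,B$, each given as a sum of at most $n$ rank-one terms, such that
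\[
\|\Sigma^{-1/2}(\hat\mu-\mu)\|=O(\e\sqrt L),\qquad
\Sigma\preceq A\preceq(1+O(\e L))\Sigma,\qquad
\Sigma^{-1}\preceq B\preceq(1+O(\e L))\Sigma^{-1}.
\]
\end{theorem}

\begin{theorem}[Sparse means]\label{thm:sparse}
Let $\rho$ be an $\e$-corrupted quantum sample of $\cN(\mu,I)$, where $\mu$ has at most $s\ge1$ nonzero entries and $s$ is known. From $n=O(s/\e^4)$ copies, in time $\tO(nd)$, one can compute $\hat\mu$ with $\|\hat\mu-\mu\|=O(\e\sqrt L)$.
\end{theorem}

\begin{theorem}[Total variation]\label{thm:tv}
Let $\rho$ be an $\e$-corrupted quantum sample of $q=\cN(\mu,\Sigma)$, with $\Sigma\succ0$ unknown. From $\poly(d/\e)$ copies, in time $\poly(d)\,2^{\poly(1/\e)}$, one can compute a Gaussian $\hat q$ with $d_{TV}(\hat q,q)=O(\e)$.
\end{theorem}

We use the classical guarantee of \cite[Theorem 2.2]{DHL} in the following form. If $d_{TV}(p,\cN(\mu,I))\le\e$, then $O(d/\e^2)$ samples from $p$ and time $\tO(d^2/\e^2)$ give an estimate of $\mu$ with error $O(\e\sqrt L)$, with probability $0.99$.

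\subsection{Hermite degree and the model of computation}\label{sec:model}

Let $\gamma$ be the density of $\cN(0,I)$. We identify $f\sqrt\gamma\in L^2(\R^d)$ with $f\in L^2(\gamma)$, so that $\sqrt\gamma$ becomes the constant function $\one$. Let $\Pi_k$ project onto the Hermite polynomials of total degree exactly $k$. We need three standard facts.

\begin{itemize}
\item \emph{Derivatives.} For a unit vector $u$, the derivative $\partial_u$ lowers degree by one. Its adjoint is $\partial_u^*=\ip{u,x}-\partial_u$, and $\partial_u\partial_u^*=\partial_u^*\partial_u+1$. The operator $\partial_u^*\partial_u$ commutes with $\Pi_k$, and its kernel consists of the functions constant along $u$. In degree $k$ its eigenvalues lie in $\{0,\dots,k\}$, and $\sum_j\partial_j^*\partial_j=k$.
\item \emph{Hypercontractivity} \cite{OD}. A polynomial $Q$ of degree at most $k$ satisfies $\|Q\|_t\le(t-1)^{k/2}\|Q\|$ for $t\ge2$. For $1<t\le2$ we have $\|\Pi_kf\|\le(t-1)^{-k/2}\|f\|_t$.
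\item \emph{Fourier transform.} The unitary $\mathcal F\psi(y)=(4\pi)^{-d/2}\int e^{-i\ip{x,y}/2}\psi(x)\,dx$ equals $\sum_k(-i)^k\Pi_k$. We call a measurement made after $\mathcal F$ a \emph{frequency}, and an ordinary measurement a \emph{position}. The change of variables $x\mapsto Wx+c$ transforms frequencies by $y\mapsto W^{-\top}y$.
\end{itemize}

We count operations on real numbers at unit cost and treat each coordinate register as $L^2(\R)$. Translating, rescaling, Fourier transforming or measuring a coordinate costs one step, as does adding one coordinate to another or applying a gate to auxiliary qubits. At cost $\poly(K)$ we may apply the Hermite transform to a coordinate, which sends its $j$-th Hermite function to a label $|j\rangle$ for $j\le K$ and flags the orthogonal complement. These operations have efficient discrete versions (see \cite{JISBJ} for the Hermite transform), and we do not track numerical precision.

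To \emph{measure the degree}, apply the Hermite transform to every coordinate, add the labels, measure the sum capped at $K+1$ (a flag counts as $K+1$), and undo the computation. This takes time $\tO(d)$. Writing $\rho_k=\Pi_k\rho\Pi_k$, the outcome $k\le K$ has probability $\tr\rho_k$ and leaves the state $\rho_k/\tr\rho_k$. Define real symmetric matrices $G_k$ by
\[
u^\top G_ku=\tr(\rho_k\,\partial_u^*\partial_u).
\]
Then $G_k\succeq0$ and $\tr G_k=k\tr\rho_k$.

\subsection{Bounded test functions}

The following lemma relates the clean Gaussian to the corrupted state. Because its test functions are bounded, it loses no logarithmic factor.

\begin{lemma}\label{lem:test}
Let $\rho$ be an $\e$-corrupted quantum sample of $q=\cN(\mu,\Sigma)$, where $\|\mu\|^2+\|\Sigma-I\|_F^2=O(\e)$. Let $\phi=(I-\Pi_0)\rho\one$, so that $\|\phi\|\le1$.
\begin{enumerate}
\item[(a)] $\sum_{k\ge1}\tr\rho_k=O(\e)$.
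\item[(b)] If $S$ is a real function with $|S|\le2$, then $|\E_qS-\E_\gamma S|\le2|\ip{\phi,S}|+O(\e)$.
\item[(c)] If $g\perp\one$, then $|\ip{\phi,g}|^2\le\ip{g,\rho g}$. In particular $(\Pi_k\phi)(\Pi_k\phi)^*\preceq\rho_k$ for $k\ge1$.
\item[(d)] If $u$ is a unit vector and $S$ is orthogonal to all functions constant along $u$, then $|\ip{\phi,\Pi_kS}|\le\|\Pi_kS\|\sqrt{u^\top G_ku}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi=\sqrt{q/\gamma}$. The squared Hellinger distance $\|\chi-\one\|^2$ is at most the Kullback--Leibler divergence, which is $O(\e)$. Hence
\[
\|(I-\rho)^{1/2}\one\|\le\|(I-\rho)^{1/2}\chi\|+\|\chi-\one\|=O(\sqrt\e),
\]
which is (a).

For (b), let $\rho'=(I-\Pi_0)\rho(I-\Pi_0)$. Regarding $S$ as a multiplication operator,
\[
\E_pS=\tr(\rho S)=\ip{\one,\rho\one}\,\E_\gamma S+2\re\ip{\phi,S}+\tr(\rho'S).
\]
Now use $\tr\rho'=1-\ip{\one,\rho\one}=O(\e)$ and $|\E_pS-\E_qS|\le4\e$.

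Part (c) is Cauchy--Schwarz for the form $\ip{\cdot,\rho\,\cdot}$, since $\ip{\phi,g}=\ip{\one,\rho g}$. In (d), $\Pi_kS$ lies in the subspace where $\partial_u^*\partial_u\succeq1$. So $|\ip{\phi,\Pi_kS}|\le\|\Pi_kS\|\,\|\partial_u\Pi_k\phi\|$, and $\|\partial_u\Pi_k\phi\|^2\le u^\top G_ku$ by (c).
\end{proof}

\section{Dimension reduction by degree scoring}\label{sec:degree}

In this section $\rho$ is an $\e$-corrupted quantum sample of $\cN(\mu,I)$ with $\|\mu\|=O(\e\sqrt L)$. Define
\[
\Gamma=\sum_{k=1}^Kc_kG_k,\qquad c_k=\frac{2^k}{k!}.
\]
Note that $kc_k\le\min(4,\,4^k/k!)$.

\subsection{Geometric lemmata}

We first show that $\Gamma$ detects every direction in which the mean is far from zero, and then that it has few large eigenvalues.

\begin{lemma}\label{lem:cert}
For every unit vector $u$ we have $|\ip{\mu,u}|=O\big(\e+\sqrt{u^\top\Gamma u}\big)$.
\end{lemma}

\begin{proof}
Let $S=\sin\ip{u,x}$. Then $\E_\gamma S=0$ and $\E_qS=e^{-1/2}\sin\ip{\mu,u}$. The Hermite expansion $e^{it}=e^{-1/2}\sum_ki^kHe_k(t)/k!$ gives $\|\Pi_kS\|^2\le1/k!$. In particular the part of $S$ above degree $K$ has norm at most $\e$. By Lemma~\ref{lem:test}(d) and Cauchy--Schwarz,
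\[
|\ip{\phi,S}|\le\e+\sum_{k=1}^K2^{-k/2}\sqrt{c_k\,u^\top G_ku}\le\e+\sqrt{u^\top\Gamma u}.
\]
Since $|\ip{\mu,u}|\le1$, the lemma follows from Lemma~\ref{lem:test}(b).
\end{proof}

\begin{lemma}\label{lem:trace}
We have $\tr\Gamma\le m\e^2$ for an integer $m=O(1/\e)$. If $\rho$ is standard, we may take $m=e^{O(\sqrt L)}$.
\end{lemma}

\begin{proof}
We have $\tr\Gamma=\sum_{k=1}^Kkc_k\tr\rho_k$, which is $O(\e)$ by Lemma~\ref{lem:test}(a).

In the standard case $\tr\rho_k=\|\Pi_kf\|^2$ for $k\ge1$, where $f=\sqrt{p/\gamma}-1$. Choose $\e_1=O(\e\sqrt L)$ with $\e_1\ge\max(\e,\int|p-\gamma|)$. For $a\ge0$ and $t\in[1,2]$ we have $|\sqrt a-1|^t\le|a-1|$, so $\|f\|_t\le\e_1^{1/t}$. Take $t=1+k/K$. Then $\e_1^{1/t}\le\e_1^{1-k/K}\le\e_1e^{k/4}$, and hypercontractivity gives
\[
\tr\rho_k\le\e_1^2\,(K/k)^ke^{k/2}\le\e_1^2\,\frac{(2K)^k}{k!}.
\]
Therefore
\[
\tr\Gamma\le\e_1^2\sum_k\frac{(8K)^k}{(k!)^2}\le\e_1^2\Big(\sum_k\frac{(8K)^{k/2}}{k!}\Big)^2=\e_1^2\,e^{2\sqrt{8K}}.\qedhere
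\]
\end{proof}

\subsection{Finding the subspace}

\begin{lemma}\label{lem:subspace}
Let $m$ be as in Lemma~\ref{lem:trace}. From $O(dm/\e^2)$ copies, in time $\tO(d^2m^2/\e^2)$, one can find a subspace $V$ of dimension at most $m$ such that, with probability $0.98$, the component of $\mu$ orthogonal to $V$ has norm $O(\e)$.
\end{lemma}

\begin{proof}
If $m\ge d$, take $V=\R^d$. Otherwise, on each copy measure the degree $k$ and then the position $x$. Let $Y=\frac{c_k}2(xx^\top-I)$ if $1\le k\le K$, and $Y=0$ otherwise. For a unit vector $u$,
\[
\ip{u,x}^2-1=\partial_u^2+(\partial_u^*)^2+2\partial_u^*\partial_u .
\]
The first two terms change the degree, so their trace against $\rho_k$ is zero. Hence $\E Y=\Gamma$.

Multiplication by $\ip{u,x}=\partial_u+\partial_u^*$ has norm at most $2\sqrt{k+1}$ on polynomials of degree at most $k$. Applying this $j$ times,
\[
\E[\ip{u,x}^{2j}\mid k]\le\prod_{i=1}^j4(k+i)\le j!\,(8k)^j .
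\]
It follows that
\[
\E|u^\top Yu|^j\le2\,j!\sum_{k=1}^K(4kc_k)^j\tr\rho_k\le8\,j!\,16^{j-1}m\e^2 .
\]
Let $\hat\Gamma$ be the average of $n$ copies of $Y$. By Bernstein's inequality, $|u^\top(\hat\Gamma-\Gamma)u|\le\e^2/2$ except with probability $2e^{-\Omega(n\e^2/m)}$. A union bound over a $\frac14$-net of the sphere gives $\|\hat\Gamma-\Gamma\|\le\e^2$ with probability $0.99$, for some $n=O(dm/\e^2)$.

Let $H=\hat\Gamma+\e^2I$. Then $\Gamma\preceq H\preceq\Gamma+2\e^2I$, so $\lambda_{m+1}(H)\le3\e^2$. With $O(m\log d)$ products by $H$, randomized subspace iteration finds an $m$-dimensional $V$ whose projector $P_V$ satisfies $\|(I-P_V)H\|\le2\lambda_{m+1}(H)$ with probability $0.99$ \cite{MM}. Each product costs $O(nd)$. Thus $u^\top\Gamma u\le6\e^2$ for all unit $u\perp V$, and Lemma~\ref{lem:cert} finishes the proof.
\end{proof}

\section{A semidefinite program for the remaining directions}\label{sec:sdp}

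This section is classical, and $\gamma$ denotes the standard Gaussian on $\R^m$.

\begin{lemma}\label{lem:sdp}
Suppose $d_{TV}(p,\cN(b,I_m))\le\e$ and $\|b\|=O(\e\sqrt L)$. With $(m+1)^{O(\sqrt L)}\poly(1/\e)$ samples from $p$ and as much time, one can find $\hat b$ such that $\|\hat b-b\|=O(\e)$ with probability $0.99$.
\end{lemma}

\begin{proof}
Let $r=\lceil9\sqrt L\rceil$, and let $\mathcal P_r$ be the real polynomials of degree at most $r$. Draw $N=(m+1)^{Cr}/\e^4$ samples $x_i$, for a large constant $C$. The algorithm finds $w\in[0,1]^N$ with $\Av w_i\ge1-2\e$, and $\hat b$ with $\|\hat b\|\le1$, such that
\begin{equation}\label{eq:sdp}
\Av w_iQ(x_i)^2\le\E_\gamma\big[(1+\e+\ip{\hat b,x})\,Q^2\big]\qquad\text{for all }Q\in\mathcal P_r .
\end{equation}
This is a linear matrix inequality in $(w,\hat b)$ of size at most $(m+1)^r$.

\emph{Concentration.} Couple the $x_i$ to independent $z_i\sim\cN(b,I)$ so that $\Pr[x_i\ne z_i]\le\e$. With probability $0.99$, all of the following hold.
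\begin{enumerate}
\item[(1)] At most $1.5\e N$ indices have $x_i\ne z_i$, and $\|z_i\|\le N$ for all $i$.
\item[(2)] $|\Av Q(z_i)^2-\E_{\cN(b,I)}Q^2|\le\frac\e4\E_\gamma Q^2$ for all $Q\in\mathcal P_{2r}$.
\item[(3)] For every unit $u$, at most $3\e^2N$ indices have $|\ip{u,z_i}|>r/3$.
\end{enumerate}
Item (1) follows from Chebyshev's inequality. For (2), let $h$ be the vector of the $D\le(m+1)^{2r}$ orthonormal Hermite polynomials of degree at most $2r$. Cauchy--Schwarz and hypercontractivity give $\E\|h(z_i)\|^4\le2D^27^{4r}$. So $\Av h(z_i)h(z_i)^\top$ has expected squared Frobenius distance at most $2D^27^{4r}/N$ from its mean. For (3), each such event has probability at most $2e^{-(r/3-1)^2/2}\le2\e^2$, and these events form a class of VC dimension $O(m)$.

The likelihood ratio of $\cN(b,I)$ to $\gamma$ differs from $1+\ip{b,x}$ by a function of squared norm $e^{\|b\|^2}-1-\|b\|^2\le\|b\|^4$. For $Q\in\mathcal P_r$ we have $\|Q^2\|\le3^r\E_\gamma Q^2$, and $3^r\|b\|^2\le\e/4$ for small $\e$. Together with (2), this gives
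\begin{equation}\label{eq:lin}
\big|\Av Q(z_i)^2-\E_\gamma[(1+\ip{b,x})Q^2]\big|\le\tfrac\e2\,\E_\gamma Q^2\qquad\text{for all }Q\in\mathcal P_r .
\end{equation}

\emph{Feasibility.} By (1) and \eqref{eq:lin}, taking $\hat b=b$ and $w_i=1\{x_i=z_i\}$ satisfies \eqref{eq:sdp} and the mass constraint, each with slack $\e/2$. We may fix $w_i=0$ whenever $\|x_i\|>N$. The ellipsoid method then finds a feasible point in time $\poly(N)$.

\emph{Correctness.} Let $(w,\hat b)$ be feasible, let $u$ be a unit vector along $b-\hat b$, and write $t=\ip{u,x}$. Let $T$ be the Taylor polynomial of $\sin$ through degree $r-1$, and let $Q=1+T(t)$. We use three properties of $Q$.
\begin{itemize}
\item For $|t|\le r/3$ we have $|Q|\le3$, since $|T(t)-\sin t|\le|t|^r/r!\le1$.
\item Everywhere $|Q|\le e^{|t|}$. Hence $\E_\gamma Q^2=O(1)$, and $\Av Q(z_i)^4=O(1)$ by (2).
\item Since $T$ is odd, $\E_\gamma[xQ^2]=\kappa u$ with $\kappa=2\E_\gamma T'(t)$. Here $\E_\gamma T'(t)$ is a partial sum of $\sum_j(-1/2)^j/j!$, so $\kappa\ge1$.
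\end{itemize}
The numbers $a_i=1-w_i1\{x_i=z_i\}\in[0,1]$ have average at most $3.5\e$. Splitting at $|t|=r/3$ and using (3) with Cauchy--Schwarz,
\[
\Av a_iQ(z_i)^2\le9\cdot3.5\e+\big(3\e^2\Av Q(z_i)^4\big)^{1/2}=O(\e).
\]
Thus $\Av w_iQ(x_i)^2\ge\Av Q(z_i)^2-O(\e)$. Comparing \eqref{eq:sdp} with \eqref{eq:lin} gives $\kappa\ip{b-\hat b,u}\le O(\e)$.
\end{proof}

\section{Optimal error: putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The algorithm has three steps, each using fresh copies.
\begin{enumerate}
\item Measure positions and run the filter of \cite{DHL} to get $\nu$ with $\|\nu-\mu\|=O(\e\sqrt L)$. Translate all later copies by $-\nu$.
\item Find the subspace $V$ of Lemma~\ref{lem:subspace}.
\item Measure positions, project them onto $V$, and compute $\hat b\in V$ by Lemma~\ref{lem:sdp}. Output $\nu+\hat b$.
\end{enumerate}
Projection does not increase total variation distance, so Lemma~\ref{lem:sdp} applies. The error is $O(\e)$ both in $V$ and in $V^\perp$.

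Step 3 uses $(m+1)^{O(\sqrt L)}\poly(1/\e)$ copies. For standard $\rho$ we have $m=e^{O(\sqrt L)}$, and this number is $e^{O(L)}=\poly(1/\e)$. In general $m=O(1/\e)$, and it is $\e^{-O(\sqrt L)}$. Its running time obeys the same bound times $\tO(d)$. Adding the costs of steps 1 and 2 gives the theorem.
\end{proof}

\section{A two-sided filter for unknown covariance}\label{sec:filter}

We now prove Theorem~\ref{thm:white}. The algorithm measures positions $x_1,\dots,x_n$ and, on separate copies, frequencies $y_1,\dots,y_n$. Everything after that is classical. The algorithm is equivariant under $x\mapsto Wx+c$, $y\mapsto W^{-\top}y$. \emph{In the analysis we therefore assume $\mu=0$ and $\Sigma=I$.} The algorithm has no access to lengths in these coordinates.

\subsection{The good set}

Fidelity alone puts the frequency distribution within total variation distance $O(\sqrt\e)$ of a Gaussian. That is too weak for us, so we compare it with a different distribution.

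\begin{lemma}\label{lem:core}
The frequency distribution is within total variation distance $O(\e)$ of a distribution whose density is at most $5\gamma$ and whose covariance is within $O(\e L)$ of $I$ in spectral norm.
\end{lemma}

\begin{proof}
All expectations are under $\gamma$. Fix a unit vector $u$ and let $t=\ip{u,x}$. Splitting at $t^2=6L$ and applying Cauchy--Schwarz to the tail shows that
\begin{equation}\label{eq:split}
\E|h|=O(\e)\ \text{ and }\ \E h^2=O(\e)\quad\Longrightarrow\quad\E[(1+t^2)|h|]=O(\e L).
\end{equation}
Let $\psi=\rho\one/\sqrt{\ip{\one,\rho\one}}$ and write $\psi=1+f$. By Cauchy--Schwarz $\rho-\psi\psi^*\succeq0$, and its trace is at most $2\e$. Hence $\E\big||\psi|^2-1\big|\le4\e$. Also $\|f\|^2\le2-2\sqrt{1-2\e}\le4\e$. Since $2\re f=|\psi|^2-1-|f|^2$, we get $\E|\re f|\le4\e$, so \eqref{eq:split} applies to $\re f$.

Let $g=\mathcal Ff$. The transform preserves norms, fixes degree $0$ and negates degree $2$. Therefore
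\[
\E\re g=O(\e),\qquad\E[t\re g]=O(\sqrt\e),\qquad\E[(t^2-1)\re g]=-\E[(t^2-1)\re f]=O(\e L).
\]
The frequency density is at least $|1+g|^2\gamma$, and so at least $R\gamma$, where $R=|1+g|^21\{|g|\le1\}\le4$. The function $h=R-1-2\re g$ satisfies $|h|\le3\min(|g|,|g|^2)$, so \eqref{eq:split} applies to it as well. Hence $\E R=1-O(\e)$, $\E[tR]=O(\sqrt\e)$ and $\E[t^2R]=1\pm O(\e L)$. The density $R\gamma/\E R$ has the required properties.
\end{proof}

Each data set is thus an $O(\e)$-corrupted sample from a sub-Gaussian distribution with nearly identity covariance. We apply the standard stability bound for such samples (see \cite{DHL}, or \cite[Fact 2.10]{DKPP22}). It gives $\eta=O(\e)$ and $\beta=O(\e L)$ such that, for a suitable $n=O(d/\e^2)$, the following holds with probability $0.99$. There is a set $G$ of at least $(1-\eta)n$ indices such that every $a\in[0,1]^G$ with $\Av_Ga_i\ge1-3\eta$ satisfies
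\begin{equation}\label{eq:stable}
\|\Av_Ga_i(x_i-\bar x)\|\le\sqrt{\eta\beta},\qquad\|\Av_Ga_i(x_i-\bar x)(x_i-\bar x)^\top-I\|\le\beta .
\end{equation}
Here $\bar x=0$. The same holds for the $y_i$, with their own good set and center. We condition on this event, and take $\eta n$ integral and $\beta\ge36\eta$. By \eqref{eq:stable}, the $a$-weighted second moment matrix about \emph{any} center is at least $(1-2\beta)I$.

Call $w\in[0,1]^n$ \emph{admissible} if $\Av_G(1-w_i)\le\Av_{G^c}(1-w_i)$. Then $\Av_Gw_i\ge1-2\eta$. Let $\mu_w$ be the weighted mean, and define
\begin{equation}\label{eq:A}
A(w)=\frac{\Av w_i}{1-3\beta}\,\Av w_i(x_i-\mu_w)(x_i-\mu_w)^\top
=\frac{\sum_{i,j}w_iw_j(x_i-x_j)(x_i-x_j)^\top}{2n^2(1-3\beta)} .
\end{equation}
The first form shows that $A(w)\succeq I$ for admissible $w$. The second shows that $A(w)$ decreases when the weights do. Define $B(\tilde w)$ in the same way for weights $\tilde w$ on the frequencies.

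\subsection{The one-dimensional filter}

The next lemma is stated for positions and applies equally to frequencies.

\begin{lemma}\label{lem:trim}
There is a procedure \textsc{Trim} which, given admissible $w$ and the numbers $t_i=\ip{u,x_i}$, returns in time $\tO(n)$ admissible $w'\le w$ with $u^\top A(w')u\le(1+C_1\beta)\|u\|^2$, for a universal constant $C_1$. Its output does not change if the $t_i$ are translated or rescaled.
\end{lemma}

\begin{proof}
If $u=0$, return $w$. Otherwise let $c$ be a median of the $t_i$, and let $\theta$ be the $(2\eta n)$-th largest of the $(t_i-c)^2$. Put
\[
h_i=\max\big((t_i-c)^2-\theta,0\big),\qquad\zeta=10\beta\Av\min\big((t_i-c)^2,\theta\big).
\]
Set $w_i=0$ whenever $h_i>n\zeta$. Let $F(\tau)=\Av w_ih_ie^{-\tau h_i}$. Let $\tau$ be the largest nonnegative multiple of $1/(n\zeta)$ with $F(\tau)\ge2\zeta$, or $0$ if there is none. Return $w_i'=w_ie^{-\tau h_i}$. As $F$ is nonincreasing and $F(\tau)\le1/(e\tau)$, binary search over $n+1$ values finds $\tau$.

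The invariance is clear, so assume $\|u\|=1$ and $\ip{u,\bar x}=0$. Chebyshev's inequality gives $|c|\le3$. For $T\subseteq G$ with $|T|\le2\eta n$, subtracting two instances of \eqref{eq:stable} gives $\Av_Tt_i^2\le2\beta$, and so $\Av_T(t_i-c)^2\le5\beta$. This has two consequences. At most $2\eta n$ of the $h_i$ are nonzero, so $\Av_Gh_i\le5\beta$. At least $\eta n$ good indices have $(t_i-c)^2\ge\theta$, so $\eta\theta\le5\beta$.

The average in the definition of $\zeta$ is at least $1/2$, by stability of the good points with $h_i=0$. It is at most $\Av_G(t_i-c)^2+\eta\theta\le23$. Hence $\Av_Gh_i\le\zeta=O(\beta)$. In particular, only bad points have $h_i>n\zeta$.

As $\tau'$ runs from $0$ to $\tau$, weight is removed at total rate $F(\tau')\ge2\zeta$, and from $G$ at rate at most $\zeta$. So $w'$ is admissible. One grid step changes $F$ by a factor of at most $e$, so $F(\tau)\le2e\zeta$. Finally,
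\[
\Av w_i't_i^2\le\Av_Gt_i^2+2\big(\eta\theta+F(\tau)\big)+2\eta c^2\le1+O(\beta),
\]
and centering at the weighted mean can only lower this quantity.
\end{proof}

\subsection{Algorithm description}

Let $\ell=\lceil5\ln(2d)\rceil$, and write $A=A(w)$ and $B=B(\tilde w)$ for the current weights.

\begin{enumerate}
\item Set all weights to $1$. \textsc{Trim} the positions along the difference of two fresh frequencies. \textsc{Trim} the frequencies along the difference of two fresh positions.
\item For $O(\log^3n)$ rounds, toss a fair coin and do one of the following.
\begin{itemize}
\item Draw $\xi\sim\cN(0,B)$ and \textsc{Trim} the positions along $u=(BA-I)^\ell\xi$.
\item Draw $\xi\sim\cN(0,A)$ and \textsc{Trim} the frequencies along $v=(AB-I)^\ell\xi$.
\end{itemize}
\item Output $\mu_w$, $A$ and $B$.
\end{enumerate}

By the first form in \eqref{eq:A}, we can draw $\xi$ as a Gaussian combination of centered data points. This takes time $O(nd)$, as does a product by $A$ or $B$. The total time is $\tO(nd)$.

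\subsection{Correctness of the two-sided filter}

Let $\lambda_1,\dots,\lambda_d\ge1$ be the eigenvalues of $AB$, and set
\[
\Lambda=\max_j\lambda_j-1,\qquad\Psi=\sum_j(\lambda_j-1)^{2\ell},\qquad\Phi=\sum_j(\lambda_j-1)^{2\ell+1}.
\]
The $\lambda_j$ are also the eigenvalues of $B^{1/2}AB^{1/2}$ and of $A^{1/2}BA^{1/2}$. So none of these three quantities ever increases.

\begin{lemma}\label{lem:progress}
There is a constant $C_2$ such that, if $\Lambda\ge C_2\beta$, one round multiplies $\Phi$ by at most $1-\Omega(1/\log n)$ with probability at least $3/64$.
\end{lemma}

\begin{proof}
The power mean inequality gives $\Phi/\Psi\ge(\Psi/d)^{1/(2\ell)}\ge\Lambda d^{-1/(2\ell)}\ge0.9\Lambda$.

We first show that one of the two data sets has excess variance along its random direction. Take a singular value decomposition $A^{1/2}B^{1/2}=\sum_j\sqrt{\lambda_j}\,e_jf_j^\top$, and let $M=B^{1/2}AB^{1/2}-I=\sum_j(\lambda_j-1)f_jf_j^\top$. The vector $u$ is Gaussian with covariance $U=B^{1/2}M^{2\ell}B^{1/2}$, and $v$ has the symmetric description. Hence
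\[
\E\,u^\top Au=\E\,v^\top Bv=\Phi+\Psi,\qquad
\E\|u\|^2+\E\|v\|^2=\sum_j(\lambda_j-1)^{2\ell}\big(f_j^\top Bf_j+e_j^\top Ae_j\big).
\]
We have $A^{1/2}e_j=\sqrt{\lambda_j}\,B^{-1/2}f_j$. Also $I\preceq B\preceq M+I\preceq(1+\Lambda)I$, because $A\succeq I$. Since $b+(1+\Lambda)/b\le2+\Lambda$ on $[1,1+\Lambda]$,
\[
f_j^\top Bf_j+e_j^\top Ae_j\le f_j^\top\big(B+(1+\Lambda)B^{-1}\big)f_j\le2+\Lambda .
\]
Thus $\E\|u\|^2+\E\|v\|^2\le(2+\Lambda)\Psi$, and
\[
\E\,u^\top(A-I)u+\E\,v^\top(B-I)v\ge2\Phi-\Lambda\Psi\ge0.8\Phi .
\]

By symmetry, suppose the first term is at least $0.4\Phi$, and that the coin selects the positions. A nonnegative Gaussian quadratic form $Z$ has $\E Z^2\le3(\E Z)^2$. So by Paley--Zygmund, $u^\top(A-I)u\ge0.1\Phi$ with probability at least $3/16$. Each of the following two events fails with probability at most $1/32$:
\[
\|u\|^2\le32(2+\Lambda)\Psi,\qquad
\ip{x_i-x_j,u}^2\le2\ln(64n^2)\,(x_i-x_j)^\top U(x_i-x_j)\ \text{ for all }i,j.
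\]
Suppose all three events occur, and let $A'$ be the matrix after \textsc{Trim}. For $C_2$ large and $\beta$ small, Lemma~\ref{lem:trim} gives
\[
u^\top(A-A')u\ge0.1\Phi-C_1\beta\|u\|^2\ge0.05\Phi .
\]
By \eqref{eq:A}, $A-A'$ is a nonnegative combination of the matrices $(x_i-x_j)(x_i-x_j)^\top$. Therefore $\tr(U(A-A'))\ge\Omega(\Phi/\log n)$.

Let $M'=B^{1/2}A'B^{1/2}-I$, so that $0\preceq M'\preceq M$. For each unit eigenvector $z$ of $M'$, Jensen's inequality gives $z^\top M^{2\ell}z\ge(z^\top Mz)^{2\ell}\ge(z^\top M'z)^{2\ell}$. Hence the new potential is
\[
\tr(M')^{2\ell+1}\le\tr(M^{2\ell}M')=\Phi-\tr(U(A-A')).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
Up to total variation distance $O(\e)$, the direction $u$ in step 1 has density at most $25$ times that of $\cN(0,2I)$. It is independent of the data. So with probability $0.99$ we have $\|u\|^2=O(d)$ and $|\ip{x_i-x_j,u}|\ge\Omega(n^{-2})\|x_i-x_j\|$ for all $i,j$. After trimming, \eqref{eq:A} then gives $\tr A\le O(n^4)\,u^\top Au\le\poly(n)$. The same holds for $B$.

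Step 2 therefore starts with $\Phi\le n^{O(\ell)}$. While $\Lambda\ge C_2\beta$ we have $\Phi\ge n^{-O(\ell)}$. By Lemma~\ref{lem:progress}, the expected number of rounds until $\Lambda<C_2\beta$ is $O(\ell\log^2n)$. By Markov's inequality this happens during step 2 with probability $0.99$. Then $A$ and $B$ both lie between $I$ and $(1+C_2\beta)I$.

It remains to bound the mean. Let $z$ be a unit vector along $\mu_w$. We have $\Av w_i\ip{x_i-\mu_w,z}^2\le1+O(\beta)$, and the good points contribute at least $1-2\beta$. So the bad points contribute $O(\beta)$. Now
\[
(\Av_Gw_i)\,\|\mu_w\|=\Av_Gw_i\ip{x_i,z}+\Av_{G^c}w_i\ip{x_i-\mu_w,z}.
\]
By \eqref{eq:stable} and Cauchy--Schwarz, the right side is $O(\sqrt{\eta\beta})=O(\e\sqrt L)$.
\end{proof}

\section{Further applications: sparse means and total variation}

\subsection{Proof of Theorem~\ref{thm:sparse}}

Start with $J=\emptyset$ and repeat the following $\lceil100s/\e^2\rceil$ times. On a fresh copy, test separately for each coordinate outside $J$ whether its degree is zero. If some tests fail, add one of the failing coordinates to $J$. At the end, run the filter of \cite{DHL} on the coordinates in $J$, and output zero elsewhere. Since $|J|=O(s/\e^2)$, this uses $O(s/\e^4)$ copies.

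Consider one round, and let $b$ be the restriction of $\mu$ to $J^c$. The reduced state on $J^c$, which we again call $\rho$, is an $\e$-corrupted quantum sample of $\cN(b,I)$. Let $P$ project onto the mean-zero functions of the coordinates in the support of $b$. Then $\alpha=\tr(P\rho)$ is the probability that some test fails and all failures are in that support.

We claim that $\alpha\le\e^2$ implies $\|b\|=O(\e)$. The clean state $\chi$ satisfies $\chi=e^{-\|b\|^2/8}\one+P\chi$. Hence
\[
\sqrt{1-2\e}\le\|\rho^{1/2}\chi\|\le e^{-\|b\|^2/8}+\sqrt\alpha ,
\]
and $\|b\|^2=O(\e)$. So Lemma~\ref{lem:test} applies. For $b\ne0$, the function $S=\sin\ip{b/\|b\|,x}$ lies in the range of $P$, and part (c) gives $|\ip{\phi,S}|\le\sqrt\alpha\le\e$. Part (b) then gives $\sin\|b\|=O(\e)$, proving the claim.

Until $\|b\|=O(\e)$, each round therefore adds a new coordinate of the support with probability at least $\e^2$. This can happen at most $s$ times. By Markov's inequality, the loop ends with $\|b\|=O(\e)$ with probability $0.99$. The filter adds error $O(\e\sqrt L)$ on $J$. \qed

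\subsection{Proof of Theorem~\ref{thm:tv}}

Run the classical algorithm of \cite{DKK16} on positions. With $\poly(d/\e)$ samples and time, it estimates the mean in Mahalanobis norm and the covariance in relative Frobenius norm, both to error $\e\poly(L)$. Change variables so that its output becomes $\cN(0,I)$. Writing $\Delta=\Sigma-I$, we now have $\|\mu\|^2+\|\Delta\|_F^2\le\e$, so Lemma~\ref{lem:test} applies. We will find a space of dimension $\poly(1/\e)$ that nearly contains $(\mu,\Delta)$.

For a matrix $Z$ let $D_Z=\sum_{i,j}Z_{ij}\partial_i\partial_j$. Consider the nonnegative quadratic forms
\[
\Gamma_1(u)=\sum_{k=1}^Ku^\top G_ku,\qquad\Gamma_2(H)=\sum_{k=1}^K\tr(\rho_kD_H^*D_H)
\]
on real vectors and real symmetric matrices. Their traces are at most $K$ and $K^2$. After the degree is measured, each coefficient is the expectation of an observable of norm $O(K^2)$ on at most four Hermite labels. So $\poly(d/\e)$ copies and time determine all coefficients to any fixed inverse polynomial accuracy.

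Keeping the large eigenvalues of the first form, we get a subspace $V$ of dimension $O(K^2/\e^2)$ with $\Gamma_1(u)\le\e^2/K$ for all unit $u\perp V$. Write symmetric matrices in blocks according to $V\oplus V^\perp$. Let $\mathcal B_0$, $\mathcal B_1$ and $\mathcal B_2$ consist of those supported on the $V\times V$ block, the off-diagonal blocks, and the $V^\perp\times V^\perp$ block, respectively. For $j=1,2$ we likewise get $W_j\subseteq\mathcal B_j$ of dimension $O(K^2/\e^2)$, with $\Gamma_2(H)\le\e^2\|H\|_F^2$ for all $H\in\mathcal B_j$ orthogonal to $W_j$.

\begin{claim}\label{cl:one}
For all unit vectors $u\perp V$ and $v\in\R^d$, both $\ip{\mu,u}$ and $u^\top\Delta v$ are $O(\e)$.
\end{claim}

\begin{proof}
It suffices to treat $v=u$ and $v\perp u$. Use the three test functions
\[
\sin\ip{u,x},\qquad\cos\ip{u,x}-e^{-1/2},\qquad\sin\ip{u,x}\sin\ip{v,x}\quad(v\perp u).
\]
Each such $S$ is orthogonal to the functions constant along $u$ and has $\|\Pi_kS\|^2\le2^k/k!$. By Lemma~\ref{lem:test}(d), $|\ip{\phi,S}|\le\|S\|\sqrt{\Gamma_1(u)}+\e$, and so $\E_qS=O(\e)$. On the other hand, expanding the characteristic function of $q$ shows that, up to $O(\|\mu\|^2+\|\Delta\|^2)=O(\e)$, the three expectations are $e^{-1/2}\ip{\mu,u}$, $-\frac12e^{-1/2}u^\top\Delta u$ and $e^{-1}u^\top\Delta v$.
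\end{proof}

\begin{claim}\label{cl:two}
If $j\in\{1,2\}$ and $H\in\mathcal B_j$ is orthogonal to $W_j$ with $\|H\|_F=1/4$, then $\tr(\Delta H)=O(\e)$.
\end{claim}

\begin{proof}
Let $Q=\frac12(x^\top Hx-\tr H)$, $S=\sin Q$ and $c=\E_\gamma e^{iQ}$. Then $\re c\ge1-\frac12\E_\gamma Q^2\ge\frac12$. Put
\[
Z=iH(I-iH)^{-1},\qquad Z_0=P_VZP_V,\qquad R=Z-Z_0-iH .
\]
Both $Z$ and $Z_0$ have Frobenius norm at most $1/4$. We record two more facts.
\begin{enumerate}
\item[(A)] Either $Z_0=0$, or $Z_0$ and $c$ are both real. The first case holds for $j=2$. For $j=1$, reflection in $V$ sends $H$ to $-H$ and leaves $Z_0$ and $c$ unchanged, while replacing $H$ by $-H$ conjugates both.
\item[(B)] $R$ is a combination of matrices $uv^\top$ and $vu^\top$, with $u\perp V$ and $v$ real unit vectors, whose coefficients have total absolute value $O(1)$. Indeed, $Z-iH=\sum_kr_ka_ka_k^\top$, where the $a_k$ are eigenvectors of $H$ and $\sum_k|r_k|\le\|H\|_F^2$. Since $P_VHP_V=0$, we obtain $R$ by deleting the $V\times V$ block of each term.
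\end{enumerate}

We compute $\E_qS-\E_\gamma S$ in two ways. A Gaussian integral gives
\[
\E_qe^{iQ}=c\,\det(I-\Delta Z)^{-1/2}e^{O(\|\mu\|^2)}=c\big(1+\tfrac12\tr(\Delta Z)\big)+O(\e).
\]
Take imaginary parts. The term from $Z_0$ vanishes by (A), and $\tr(\Delta R)=O(\e)$ by (B) and Claim~\ref{cl:one}. Hence
\begin{equation}\label{eq:quad}
\E_qS-\E_\gamma S=\tfrac12(\re c)\tr(\Delta H)+O(\e).
\end{equation}

For the second computation, let $\omega_Z=\exp\big(\frac12\sum_{i,j}Z_{ij}\partial_i^*\partial_j^*\big)\one$. Diagonalizing $H$ and using
\[
\sum_k\frac{(z/2)^k}{k!}He_{2k}(t)=(1+z)^{-1/2}\exp\Big(\frac{zt^2}{2(1+z)}\Big)
\]
shows that $e^{iQ}=c\,\omega_Z$. By (A), $S$ equals $\im[c(\omega_Z-\omega_{Z_0})]$ up to an additive constant.

In degree $k$ the operator $D_Z$ has norm at most $\|Z\|_F\sqrt{k(k-1)}$. So whenever $\|Z\|_F\le1/4$, the degree-$2k$ part of $\omega_Z$ has norm at most $(\|Z\|_F/2)^k\sqrt{(2k)!}/k!\le4^{-k}$. Thus $\|\omega_Z\|\le2$, and the part above degree $K$ has norm at most $\e$. The operators $\partial_i^*$ commute, so
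\[
\omega_Z-\omega_{Z_0}=\tfrac12\sum_{i,j}(Z-Z_0)_{ij}\,\partial_i^*\partial_j^*\int_0^1\omega_{Z_0+\tau(Z-Z_0)}\,d\tau .
\]
With $\phi'=\sum_{k\le K}\Pi_k\phi$, it follows that
\[
|\ip{\phi,\omega_Z-\omega_{Z_0}}|\le\|D_H\phi'\|+\|D_{\overline R}\,\phi'\|+2\e .
\]
By Lemma~\ref{lem:test}(c), $\|D_H\phi'\|^2\le\Gamma_2(H)\le\e^2$. For $u,v$ as in (B), it also gives $\|\partial_v\partial_u\phi'\|^2\le K\,\Gamma_1(u)\le\e^2$. So the right side is $O(\e)$. The same bound holds with $-H$ in place of $H$, which conjugates $\omega_Z-\omega_{Z_0}$. Since $\phi\perp\one$, we get $|\ip{\phi,S}|=O(\e)$. Lemma~\ref{lem:test}(b) and \eqref{eq:quad} now prove the claim.
\end{proof}

By the two claims, $(\mu,\Delta)$ is within $O(\e)$, in Euclidean and Frobenius norm, of $V\times(\mathcal B_0\oplus W_1\oplus W_2)$. This space has dimension $\poly(1/\e)$. An $\e$-net of its ball of radius $1/2$ lists $2^{\poly(1/\e)}$ Gaussians, one of which is within total variation distance $O(\e)$ of $q$, and hence of $p$.

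Given $M$ candidates, the Scheff\'e tournament \cite{DL} uses $O(\log M/\e^2)$ samples from $p$ and selects, with probability $0.99$, a candidate whose distance to $p$ is at most a constant times the best distance plus $\e$. For Gaussian candidates it runs in time $\poly(d,M,1/\e)$. Running it on fresh positions completes the proof. \qed

\end{document}
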